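\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\APFL}{\texttt{APFL}}

\title{\bf How Adaptive Is Adaptive Personalized Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive personalized federated learning (APFL) mixes a local model with a global one and trains the mixing weight by stochastic gradient descent, but its theory covers only fixed weights. We show that the learned weight adapts to unknown heterogeneity almost optimally, provided the local model starts at the global model. For every convex risk with bounded stochastic gradients, one pass over $m$ samples gives excess risk $\tilde O(D/\sqrt m)$, where $D$ is the unknown distance from the global model to the client's optimum. If $D$ is known only up to a factor $\rho$, the cost of this uncertainty is a factor $O(\sqrt{\log\rho\,\log\log\rho})$. Restarts reduce it to $O(\sqrt{\log\rho})$, which no algorithm can improve, whereas a fixed weight with a constant step costs $\Omega(\sqrt\rho)$. When the global model moves arbitrarily during training, we prove that the client either reaches its own optimum or has its weight tend to zero. The second outcome occurs on scalar quadratics, and any positive floor on the weight prevents it.
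\end{abstract}

\section{Introduction}\label{sec:intro}
A client in a federation has few samples of its own and access to a global model trained on many. How far it should move from that model depends on how different it is from the other clients, which it does not know. \citet{deng2020} proposed that each client predict with a mixture $\alpha v+(1-\alpha)w$ of a local model $v$ and the global model $w$. Their method, \APFL, trains $\alpha$ by gradient steps along with $v$. This update is what makes the method adaptive, yet their theorems all hold $\alpha$ fixed.

There is reason to doubt that the update is useful. If $v$ is unconstrained, every $\alpha>0$ represents the same set of predictors, so the training objective does not prefer one positive weight to another. Training $\alpha$ also makes a convex problem nonconvex. We therefore ask:
\begin{quote}
\emph{Does the learned mixing weight adapt to the client's heterogeneity, and how well compared with the best possible method?}
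\end{quote}

The answer depends on how the local model is initialized. Let $D$ be the distance from $w$ to the client's optimum, let $G$ bound the stochastic gradients, and let $m$ be the number of local samples. A client that knows $D$ can tune SGD to obtain excess risk $O(GD/\sqrt m)$. Suppose instead that $D$ is known only up to a factor $\rho$.
\begin{itemize}
\item If $v$ starts at a frozen global model, the \APFL{} recursion with a simple stopping rule loses only a factor $\sqrt{\log\rho\,\log\log\rho}$ (Theorem~\ref{thm:single}). It needs no validation data. With restarts, between which the global model may change, it loses $\sqrt{\log\rho}$ (Theorem~\ref{thm:restart}).
\item For $m\ge\rho$, every method loses $\sqrt{\log\rho}$, and every fixed weight with a constant step loses $\sqrt\rho$ (Theorem~\ref{thm:lower}). Learning the weight thus gives an exponential improvement.
\item If the global model moves at every step, even adversarially, the client either reaches its own optimum or has $\alpha\to0$ (Theorem~\ref{thm:moving} and Corollary~\ref{cor:dichotomy}). The weight can be stuck at zero on scalar quadratics, with the step sizes and initial weights of \citet{deng2020} (Theorem~\ref{thm:collapse}). A positive floor on $\alpha$ removes this failure.
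\end{itemize}
The mechanism is that $\alpha^2$ multiplies the step size of the personalized model. The weight grows geometrically while there is progress to be made, and $\alpha^2$ stops growing by the time it is of order $D$. This is the scale that an informed client would have chosen for its step size.

\paragraph{Organization.} Section~\ref{sec:related} covers earlier work. Section~\ref{sec:model} sets up the problem and gives the lower bounds. Section~\ref{sec:method} describes the algorithms and Section~\ref{sec:conv} states their guarantees. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain consequences and open questions. Proofs are in the appendices.

\section{Related Work}\label{sec:related}
To our knowledge, no excess risk bound was known for the \APFL{} recursion with a learned weight. Three lines of work are close to ours.

\paragraph{Model interpolation:} \citet{mansour2020} prove uniform convergence bounds for mixtures of local and global models. \citet{hanzely2021} obtain optimal optimization complexity for the \APFL{} objective with fixed weights, and note that it reduces to local training once the global optimum is known. \citet{pillutla2022} prove convergence to stationary points for joint training of shared and personal parameters. Stationarity does not bound the risk here, as Theorem~\ref{thm:collapse} shows. \citet{zou2026} compute closed-form weights for merging a federated and a local model. \citet{chen2021} give minimax rates for strongly convex personalized learning in terms of distances between optimal models, which is also how we measure heterogeneity.

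\paragraph{Parameter-free optimization:} The factor $\sqrt{\log\rho}$ is attained by purpose-built online algorithms \citep{mcmahan2014}, and \citet{carmon2024} prove that it is necessary for expected risk. \citet{cutkosky2018} learn a magnitude by coin betting and a direction by projected gradient steps, and \citet{denevi2020} apply this to multi-task learning. The rate in Theorem~\ref{thm:restart} is therefore known to be attainable. What is new is that ordinary constant-step SGD on $(\alpha,v)$ attains it. The closest analysis is that of DoG \citep{ivgi2023}, which sets the step size from the distance travelled. We borrow its idea of weighting the regret by the current scale. The guarantee for its tamed version loses a factor of order $\log m\cdot\log\rho\cdot\log(\log m/\delta)$ with probability $1-\delta$. Theorem~\ref{thm:single} loses $\sqrt{\log\rho\cdot\log(\log\rho/\delta)}$, but takes $G$ and $\rho$ as inputs, which DoG does not. For bounds in probability, a search over several SGD runs has a better dependence on $\rho$ than either \citep{carmon2022}.

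\paragraph{Reparameterized gradient descent:} \citet{arora2018} observed that a redundant scalar factor acts like an adaptive step size. For frozen $w$, gradient flow conserves $\alpha^2-\|v-w\|^2$ \citep{du2018} and is a time-changed mirror flow \citep{azulay2021}. Our potential~\eqref{eq:phi} is a dual form of the potential of \citet{azulay2021}, who use it to identify the limit of the flow. Published rates for general reparameterized convex problems \citep{ghai2022,fatkhullin2024,barakat2026} require an invertible map with a Lipschitz inverse. The $\sqrt m$ regret bound of \citet{barakat2026} also requires the induced metric to be a Hessian. The map $(\alpha,v)\mapsto\alpha v+(1-\alpha)w$ is not invertible and degenerates at $\alpha=0$, and its metric is not a Hessian \citep{azulay2021}.

\section{Personalization with a Learned Weight}\label{sec:model}
\subsection{Personalized model}
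We follow one client and drop its index. Its population risk is $f:\mathbb R^d\to\mathbb R$. At time $t$ it holds a global model $w_t$, a local model $v_t$ and a weight $\alpha_t$. It computes a stochastic subgradient $g_t$ at the personalized model $\theta_t$ and updates:
\begin{equation}\label{eq:apfl}
\begin{gathered}
\theta_t=\alpha_tv_t+(1-\alpha_t)w_t,\\
v_{t+1}=v_t-\eta_t\alpha_tg_t,\qquad
\alpha_{t+1}=\alpha_t-\eta_t\ip{v_t-w_t}{g_t}.
\end{gathered}
\end{equation}
These are the updates of \citet{deng2020}, with the weight updated at every iteration. Let $\F_t$ be the history before $g_t$ is drawn, including $w_t$.

\begin{assumption}[Convexity]\label{as:convex}
The risk $f$ is convex and attains its minimum $f^*$ at some $\theta^*$.
\end{assumption}
\begin{assumption}[Bounded stochastic gradients]\label{as:grad}
At every step taken, $\E[g_t\mid\F_t]\in\partial f(\theta_t)$ and $\|g_t\|\le G$.
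\end{assumption}
Both assumptions are in force throughout, and $C,C_0$ denote universal constants. Each $g_t$ uses a fresh sample, so bounds on $f$ are generalization guarantees.

\subsection{Limits of adaptation}
Fix a global model $w$ and let $D=\|w-\theta^*\|$. If $w$ is the global optimum, then $D^2$ is the local-global optimality gap $\Delta_i$ of \citet{deng2020}. We fix a resolution $a^2>0$, below which distances need not be distinguished, and an uncertainty ratio $\rho\ge2$.

\begin{definition}[Adaptive rate]
A method that receives $w,G,a,\rho$ and $m$ samples has adaptive rate $\varepsilon$ if its output satisfies
\[
\E f(\hat\theta)-f^*\le\varepsilon\,G\,(a^2+D)
\]
on every problem with $D\le\rho a^2$.
\end{definition}
Up to constants, $\varepsilon\sqrt m$ is the price of adaptivity of \citet{carmon2024}. Part~(a) below is their lower bound, restated in our normalization as a benchmark. Part~(b) expresses the familiar sensitivity of SGD to its step size.

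\begin{theorem}[Lower bounds]\label{thm:lower}
(a) The adaptive rate of every method is at least $\frac1{20}\min\{1,\sqrt{\ln(\rho)/m}\}$.

(b) Run~\eqref{eq:apfl} with $w_t=v_0=w$, any constant step size, and $\alpha$ held at any fixed value. For every choice of output in the convex hull of $\theta_0,\dots,\theta_m$, the adaptive rate is at least $\frac18\min\{1,\sqrt{\rho/m}\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Optimization Method}\label{sec:method}
\subsection{Warm-started \APFL}
Algorithm~\ref{alg:single} describes a client that personalizes a global model it has just downloaded. It leaves~\eqref{eq:apfl} unchanged and adds a scalar threshold $B_t$ that decides when to stop. The threshold grows geometrically as long as the weight stays above it. The run thus ends when the weight stops growing fast enough, or when it reaches a ceiling $b$.

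\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Warm-started \APFL}\label{alg:single}
\textbf{input:} global model $w$, initial weight $a$, ceiling $b$, step size $\eta$, parameter $k$\;
$v_0=w$, \ $\alpha_0=a$, \ $B_0=a/4$, \ $t=0$\;
\While{$B_t<\alpha_t<b$}{
apply~\eqref{eq:apfl} with $w_t=w$ and $\eta_t=\eta$\;
$B_{t+1}=B_t+k\eta^2G^2\alpha_t$, \ $t\leftarrow t+1$\;
}
\textbf{output:} $T=t$, \ $M=\max_{s\le T}\alpha_s$, \ $\hat\theta=\sum_{s<T}\alpha_s\theta_s\big/\sum_{s<T}\alpha_s$\;
\end{algorithm2e}

For resolution $a^2$ and ratio $\rho$ we set
\[
b=10a\sqrt\rho,\qquad \Lambda=\ln(8b/a)=\Theta(\ln\rho).
\]
\begin{remark}
With our parameters the weights lie in $(0,2b)$ (Lemma~\ref{lem:basic}), so $\theta_t$ is a convex combination if $b\le1/2$. Otherwise one can start the weight at $a/(2b)$ and use step sizes $\eta/(2b)^2$ for $\alpha$ and $(2b)^2\eta$ for $v$. This divides each $\alpha_t$ by $2b$ and leaves each $\theta_t$ unchanged.
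\end{remark}

\subsection{Restarts}
Algorithm~\ref{alg:restart} calls Algorithm~\ref{alg:single} repeatedly. Each phase downloads a global model, resets $v$ to it, and keeps a fraction of the learned weight. The server may continue training in the meantime. We write $k_0=2\cdot10^5$; no constant in this paper is optimized.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Restarted \APFL}\label{alg:restart}
\textbf{input:} $a$, $b$, $\eta$; set $R=\lceil\Lambda\rceil$ and $a_1=a$\;
\For{$r=1,\dots,R$}{
download a global model $w^{(r)}$\;
run Algorithm~\ref{alg:single} on $(w^{(r)},a_r,b,\eta,k_0)$ to obtain $M^{(r)}$ and $\hat\theta^{(r)}$\;
$a_{r+1}=\max\{a,\,M^{(r)}/20\}$\;
}
\textbf{output:} $\bar\theta=\frac1R\sum_{r=1}^R\hat\theta^{(r)}$\;
\end{algorithm2e}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Frozen Global Model}
\paragraph{Technical challenges.} Write $u=v-w$. The objective $f(w+\alpha u)$ can have spurious local minima. For example, take $w=0$ and $f(x,y)=|x|+|y-1|$; then $\alpha=0$, $u=(1,0)$ is one. Gradient flow avoids such points because it conserves $\alpha^2-\|u\|^2=a^2$. Under SGD this quantity drifts by an amount proportional to the largest $\alpha^2$ reached, which can far exceed $a^2$. The main step of our proof replaces the conservation law. We use the potential
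\begin{equation}\label{eq:phi}
\Phi_t(y)=\tfrac13\alpha_t^3-\ip{u_t}{y-w}
\end{equation}
and take $y$ to be the best iterate so far. This shows that, with high probability, the weight never falls below half of its running maximum (Lemma~\ref{lem:half}).

\begin{theorem}[Warm-started \APFL]\label{thm:single}
Let $\delta\in(0,1)$, $k=C_0\ln(\Lambda/\delta)$, $m\ge3k\Lambda$ and $\eta=G^{-1}\sqrt{3\Lambda/(km)}$. Put $\varepsilon_m=14\sqrt{k\Lambda/m}$. Algorithm~\ref{alg:single} always stops with $T\le m$. With probability at least $1-\delta$,
\begin{gather}
f(\hat\theta)-f(y)\le\varepsilon_mG\,(a^2+\|y-w\|)\quad\text{for all $y$ with }\|y-w\|\le\rho a^2,\label{eq:oracle}\\
\tfrac18\|\hat\theta-w\|\le\alpha_T^2\le50(a^2+D).\label{eq:alpha}
\end{gather}
If $D\le\rho a^2$, then also $\E f(\hat\theta)-f^*\le C\varepsilon_mG(a^2+D)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

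With $\delta=1/2$ the adaptive rate is $O(\sqrt{\Lambda\ln\Lambda/m})$. Taking $y=w$ in~\eqref{eq:oracle} shows that the output is at most $\varepsilon_mGa^2$ worse than the global model, whatever $D$ is. The stopping rule and the weighted average affect only the logarithmic factor, as the next statement shows.

\begin{corollary}[No stopping rule]\label{cor:plain}
Let $k$ be as in Theorem~\ref{thm:single}, $m\ge k$ and $D\le\rho a^2$. Run~\eqref{eq:apfl} for $m$ steps with $w_t=v_0=w$, $\alpha_0=a$ and $\eta_t=1/(G\sqrt{5km})$. With probability at least $1-\delta$,
\[
\frac1m\sum_{t<m}f(\theta_t)-f^*\le CG\,(a^2+D)\sqrt{\frac km}\,\ln\Bigl(2+\frac D{a^2}\Bigr).
\]
\end{corollary}

Restarts remove the iterated logarithm and let the client use a changing global model.

\begin{theorem}[Restarted \APFL]\label{thm:restart}
Let $m\ge18k_0R$ and $\eta=G^{-1}\sqrt{18R/(k_0m)}$. Let each $w^{(r)}$ depend arbitrarily on the past, subject to $D_r:=\|w^{(r)}-\theta^*\|\le\rho a^2$. Algorithm~\ref{alg:restart} uses at most $m$ samples, and
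\[
\E f(\bar\theta)-f^*\le CG\sqrt{\frac{\ln\rho}m}\left(a^2+\Bigl(\frac1R\sum_{r=1}^R\E D_r^2\Bigr)^{1/2}\right).
\]
In particular, taking every $w^{(r)}=w$ gives an adaptive rate that matches Theorem~\ref{thm:lower}(a) up to a constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:restart}.\end{proof}

\begin{remark}
Suppose that the downloaded models satisfy $\E\|w^{(r)}-w^*\|^2\le a^4$, where $w^*$ is the global optimum. Then client $i$ obtains excess risk $O\bigl(G(a^2+\sqrt{\Delta_i})\sqrt{\ln(\rho)/m}\bigr)$. All clients with $m$ samples can use the same parameters, however different their gaps $\Delta_i$ are. The bounds of \citet{deng2020} contain a heterogeneity term that persists as training continues. Here it decays with $m$.
\end{remark}

\subsection{Moving Global Model}
We now let the global model change at every step, as in the joint training of \citet{deng2020}. Let $\W$ be a compact convex set of diameter $W>0$ that contains $\theta^*$, $v_0$ and every $w_t$. After each step of~\eqref{eq:apfl}, we project $v$ onto $\W$ and clip $\alpha$ to $[\underline\alpha,1]$, where $0\le\underline\alpha\le\alpha_0\le1$. The choice $\underline\alpha=0$ enforces the original constraint $\alpha\in[0,1]$. Nothing else is assumed about $w_t$. It may come from local SGD with any synchronization gap, or from an adversary who sees the past. Define
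\[
S_t=\sum_{s<t}\eta_s\alpha_s,\qquad \hat\theta_t=\frac1{S_t}\sum_{s<t}\eta_s\alpha_s\theta_s .
\]

\begin{theorem}[Arbitrary global models]\label{thm:moving}
Let the step sizes be deterministic with $0<\eta_t\le1/(2GW)$. With probability at least $1-\delta$, for all $t$ with $S_t>0$,
\[
f(\hat\theta_t)-f^*\le\frac{1+W^2}{S_t}\Bigl(1+\ln\frac1\delta+G^2\sum_{s<t}\eta_s^2\alpha_s\Bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:moving}.\end{proof}

The proof uses the potential $\frac12\|v-\theta^*\|^2+\frac13\alpha^3-\frac12\alpha^2$. In its first-order change, the update of $\alpha$ exactly cancels the error caused by mixing in $w_t$.

\begin{corollary}\label{cor:dichotomy}
(a) If $\underline\alpha=0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then almost surely $f(\hat\theta_t)\to f^*$ or $\alpha_t\to0$.

(b) If $\underline\alpha>0$, $m\ge4W^2/\underline\alpha$ and $\eta_t=1/(G\sqrt{\underline\alpha m})$, then with probability at least $1-\delta$,
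\[
f(\hat\theta_m)-f^*\le G(1+W^2)\bigl(2+\ln(1/\delta)\bigr)\big/\sqrt{\underline\alpha m}.
\]
\end{corollary}

Part~(b) says that no sequence of global models can prevent convergence at the rate $m^{-1/2}$. It does not claim a gain over local training. A fixed $\alpha<1$ has no such guarantee: for $\W=[0,1]$, $f(\theta)=|\theta|$ and $w_t=1$, its excess risk is always at least $1-\alpha$. The next theorem shows that the floor cannot be dropped.

\begin{theorem}[Failure without a floor]\label{thm:collapse}
Let the clients have risks $f_i(\theta)=\frac12(\theta-c_i)^2$, where the $c_i\in[19,21]$ have mean $20$, and let $\W=[0,21]$. Run \APFL{} with exact gradients, averaging of the global model after every step, $v_0=w_0=0$, $\alpha_0\le\frac12$ and $\underline\alpha=0$. Use any step sizes $\eta_t\in(0,\frac18]$ with $\sum_t\eta_t=\infty$. Then every client with $c_i>20$ has $\alpha_t=0$ from some time on, and its excess risk tends to $\frac12(c_i-20)^2$.
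\end{theorem}
\begin{proof}See Appendix~\ref{app:collapse}.\end{proof}

This covers the schedule $\eta_t=16/(t+128)$ that \citet{deng2020} prescribe for such risks under fixed weights, and the initial weights $0.01$ and $0.5$ of their experiments. The local model lags behind the global one. A client whose optimum lies beyond the global optimum therefore finds its local model harmful and sets its weight to zero, which also stops the local model from learning.

\section{Discussion and Extensions}\label{sec:discussion}
\paragraph{What the weight estimates.} For strongly convex risks, the final weight is of order $\sqrt D$, that is, of order $\Delta_i^{1/4}$ when $w=w^*$. It measures a distance between models. For least squares, the same run also achieves a fast rate without knowing the curvature.

\begin{corollary}\label{cor:strong}
In Theorem~\ref{thm:single}, let $f$ be $\mu$-strongly convex and $D\le\rho a^2$. With probability at least $1-\delta$:
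(a) if $D\ge\max\{a^2,16\varepsilon_mG/\mu\}$, then $\frac14\sqrt D\le\alpha_T\le10\sqrt D$;
(b) if $f$ is quadratic, then $f(\hat\theta)-f^*\le98\,G^2k\Lambda/(\mu m)$.
\end{corollary}

\paragraph{The guarantee is not a regret bound.} Corollary~\ref{cor:plain} cannot come from an online-to-batch conversion, because an adversary can freeze~\eqref{eq:apfl}. Take $d=2$, $w=v_0=0$, $\eta\le1/2$ and $\alpha_0=a\le\eta/8$. The gradient $-e_1$ multiplies $\alpha\pm\|u\|$ by $1\pm\eta$; repeat it until $\alpha\ge2a/\eta$. One gradient $e_2$ then gives $\alpha^2-\|u\|^2\le-3a^2$. Now $\|u\|\pm\alpha$ are positive with ratio $O(\eta^{-2})$, and a gradient $cu/\|u\|$ with $c\in[0,1]$ multiplies them by $1\mp c\eta$. So the adversary can reach $\alpha=0$ in $O(\eta^{-1}\ln\eta^{-1})$ steps in total. After that, a fixed unit gradient orthogonal to $u$ never changes the state, and the regret grows linearly.

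\section{Conclusion and Future Work}\label{sec:conclusion}
The gradient update of the mixing weight turns a warm-started client into a near-optimal parameter-free learner, and restarts make it optimal. When the global model moves during training, the same update can switch personalization off permanently, and a floor on the weight prevents this. We have not determined whether the factor $\sqrt{\log\log\rho}$ is necessary without restarts. It also remains to treat unknown $G$, and separate weights for different layers, where the potential~\eqref{eq:phi} no longer applies.

\appendix
\section{Proof of the Lower Bounds}\label{app:lower}
Take $G=1$ and $w=0$, write $L=\rho a^2$, and let $\varepsilon>0$ be an adaptive rate of the method.

\paragraph{Part (a).} We use the construction of \citet{carmon2024}. We may assume $\gamma:=8\varepsilon\le1/2$. The loss is $|\theta-X|$ with $X\in\{0,L\}$ and $\PP_\pm(X=L)=(1\pm\gamma)/2$. Under $\PP_-$ we have $D=0$ and excess risk at least $\gamma|\theta|$. Under $\PP_+$ we have $D=L$ and excess risk at least $\gamma|\theta-L|$. By Markov's inequality, the event $E=\{\hat\theta\ge L/2\}$ has $\PP_-(E)\le1/(4\rho)$ and $\PP_+(E)\ge1/2$. The data processing inequality for relative entropy gives
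\[
\tfrac12\ln(4\rho)-\ln2\le m\gamma\ln\frac{1+\gamma}{1-\gamma}\le3m\gamma^2 .
\]
Hence $\varepsilon^2\ge\ln(\rho)/(384m)$.

\paragraph{Part (b).} With a fixed weight, $\theta_0=0$ and $\theta_{t+1}=\theta_t-sg_t$, where $s=\eta\alpha^2$. Both examples use exact gradients.

If $s\le a^2\sqrt{\rho/m}$, take $f(\theta)=\gamma|\theta-L|$ with $\gamma=\frac12\min\{1,\sqrt{\rho/m}\}$. Every iterate is at most $sm\gamma\le L/2$. The excess risk is at least $\gamma L/2$, and $a^2+D\le2L$, so $\varepsilon\ge\gamma/4$.

Otherwise let $q=\frac14\min\{s,a^2\}$ and $f(x,y)=\max\{|x-2q|,|y-q|\}$, so that $D=\sqrt5q\le a^2$. The gradient is $-e_1$ at $(0,0)$ and $e_1$ at $(s,0)$, so the iterates alternate between these points. On the line $y=0$ we have $f\ge q$. Thus $\varepsilon\ge q/(2a^2)\ge\frac18\min\{1,\sqrt{\rho/m}\}$. \qed

\section{Proofs for a Frozen Global Model}
We translate so that $w=0$. We also assume $G=1$, by dividing $f$ and $g_t$ by $G$ and multiplying $\eta$ by $G$. The recursion becomes
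\[
\theta_t=\alpha_tu_t,\qquad u_{t+1}=u_t-\eta\alpha_tg_t,\qquad \alpha_{t+1}=\alpha_t-\eta\ip{u_t}{g_t},\qquad u_0=0.
\]

\subsection{Proof of Useful Lemmas}
The lemmas concern any run of Algorithm~\ref{alg:single} with
\begin{equation}\label{eq:standing}
0<a\le b/10,\qquad k\ge k_0,\qquad k\eta\le1 .
\end{equation}
Let $\epsilon_0=10^{-5}=2/k_0$ and $\xi_t=g_t-\E[g_t\mid\F_t]$. For $t\le T$ define
\begin{gather*}
A_t=\sum_{s<t}\alpha_s,\qquad M_t=\max_{s\le t}\alpha_s,\qquad \chi_t=\eta^2A_t/M_t,\\
N_t=\eta\sum_{s<t}\alpha_s\xi_s,\qquad n_t=\eta\sum_{s<t}\alpha_s\ip{\xi_s}{\theta_s},\\
\bar N_t=\max_{s\le t}\|N_s\|,\qquad \bar n_t=\max_{s\le t}|n_s|,\qquad \nu_t=\max\{\bar N_t/M_t,\ \bar n_t/M_t^3\}.
\end{gather*}
Thus $\chi_t$ and $\nu_t$ measure elapsed time and accumulated noise relative to the largest weight so far. Note that $\eta^2\sum_{s<t}\alpha_s^2\le\chi_tM_t^2$. Finally, let $J_t\ge1$ be the integer with $2^{J_t-1}a\le M_t<2^{J_t}a$.

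\begin{lemma}[Deterministic bounds]\label{lem:basic}
(a) For $t<T$, $|\alpha_{t+1}-\alpha_t|\le\alpha_t/k$. For $t\le T$, $0<\alpha_t<2b$ and $\chi_t\le2/k\le\epsilon_0$.

(b) $1\le T\le3\ln(4M/a)/(k\eta^2)$.

(c) Let $Q_s=\alpha_s^2-\|u_s\|^2$. For $s\le s'\le t\le T$,
\[
Q_{s'}\ge Q_s-\epsilon_0M_t^2,\qquad \|u_s\|^2\le\alpha_s^2-a^2+\epsilon_0M_t^2\le(1+\epsilon_0)M_t^2 .
\]
\end{lemma}
\begin{proof}
(a) For $t<T$ we have $\alpha_t>B_t=a/4+k\eta^2A_t>0$ and $\|u_t\|\le\eta A_t$. So $|\alpha_{t+1}-\alpha_t|\le\eta^2A_t\le\alpha_t/k$, which gives $0<\alpha_{t+1}<2b$. Also $\eta^2A_{t+1}\le(1/k+\eta^2)\alpha_t\le2\alpha_t/k$.

(b) The loop is entered because $B_0<a<b$. For $t<T$ we have $B_{t+1}\ge(1+k\eta^2)B_t$ and $B_t<\alpha_t<b$. Hence $T$ is finite and $(1+k\eta^2)^{T-1}\le4M/a$. Now use $k\eta^2\le1\le\ln(4M/a)$ and $\ln(1+x)\ge x/2$ on $[0,1]$.

(c) Expanding the squares gives
\[
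Q_{j+1}-Q_j=\eta^2\bigl(\ip{u_j}{g_j}^2-\alpha_j^2\|g_j\|^2\bigr)\ge-\eta^2\alpha_j^2 .
\]
Summing proves the first claim. The second follows because $Q_0=a^2$.
\end{proof}

\begin{lemma}[Cubic potential]\label{lem:phi}
For all $s\le s'\le t\le T$ and all $y\in\mathbb R^d$,
\[
\eta\sum_{j=s}^{s'-1}\alpha_j\bigl(f(\theta_j)-f(y)\bigr)\le\Phi_s(y)-\Phi_{s'}(y)+2\epsilon_0M_t^3+2\bar n_t+2\bar N_t\|y\| .
\]
The inequality holds on every sample path, so $y$ may depend on the whole run.
\end{lemma}
\begin{proof}
Let $h_j=\alpha_{j+1}-\alpha_j$. Since $\alpha_j^2h_j=-\eta\alpha_j\ip{g_j}{\theta_j}$,
\[
\Phi_{j+1}(y)-\Phi_j(y)=-\eta\alpha_j\ip{g_j}{\theta_j-y}+h_j^2(\alpha_j+h_j/3).
\]
By Lemma~\ref{lem:basic} and $|h_j|\le\eta\|u_j\|$, the last term is at most $2\eta^2M_t^2\alpha_j$. These terms sum to at most $2\chi_tM_t^3\le2\epsilon_0M_t^3$. Convexity gives $f(\theta_j)-f(y)\le\ip{g_j-\xi_j}{\theta_j-y}$. After multiplying by $\eta\alpha_j$ and summing, the terms with $\xi_j$ add up to $n_s-n_{s'}+\ip{N_{s'}-N_s}{y}$.
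\end{proof}

The next lemma is the main step. It is a noisy, non-Euclidean counterpart of the self-contractedness of convex gradient flows \citep{daniilidis2010}. Comparing against an iterate is also a standard device in last-iterate analyses \citep{shamir2013}.

\begin{lemma}[The weight keeps half of its maximum]\label{lem:half}
Let $t\le T$ and $\nu_t\le\epsilon_0$. Then $\alpha_t\ge M_t/2$, and for all $y$,
\begin{equation}\label{eq:main}
\eta\sum_{j<t}\alpha_j\bigl(f(\theta_j)-f(y)\bigr)\le M_t\bigl(2a^2+2\|y\|-M_t^2/25\bigr).
\end{equation}
In particular $M_t^2\le50(a^2+D)$. If $t=T$ and $\|y\|\le b^2/100$, then
\begin{equation}\label{eq:risk}
f(\hat\theta)-f(y)\le8k\eta\,(a^2+\|y\|).
\end{equation}
\end{lemma}
\begin{proof}
The inequalities below are homogeneous if $a,\alpha,u$ have degree one and $\theta,y,f$ have degree two. We may therefore take $M_t=1$ in proving the first two claims.

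Choose $q\le t$ to minimize $f(\theta_q)$, and put $\beta=\alpha_q\le1$ and $y_0=\theta_q=\beta u_q$. By Lemma~\ref{lem:basic}(c),
\[
\|y_0\|\le\tfrac12(\beta^2+\|u_q\|^2)\le\beta^2-\tfrac12a^2+\tfrac12\epsilon_0\le2 .
\]
With $y=y_0$, the left side of Lemma~\ref{lem:phi} is nonnegative. Hence
\begin{equation}\label{eq:mono}
\Phi_{s'}(y_0)\le\Phi_s(y_0)+8\epsilon_0\qquad\text{for all }s\le s'\le t.
\end{equation}

First we show that $\beta$ is large. Choose $p\le t$ with $\alpha_p=1$, and apply~\eqref{eq:mono} with $(s,s')=(0,p)$. Since $\|u_p\|\le1+\epsilon_0$ and $a\le1$,
\[
\tfrac13\le\tfrac13a^3+(1+\epsilon_0)\|y_0\|+8\epsilon_0\le\beta^2+11\epsilon_0 .
\]
So $\beta\ge0.57$.

Next we show that $\gamma:=\alpha_t>0$ is close to $\beta$. By Lemma~\ref{lem:basic}(c),
\[
\ip{u_q-u_t}{u_q}\ge\tfrac12(\|u_q\|^2-\|u_t\|^2)\ge\tfrac12(\beta^2-\gamma^2-\epsilon_0).
\]
Applying~\eqref{eq:mono} with $(s,s')=(q,t)$ gives
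\[
8\epsilon_0\ge\tfrac13(\gamma^3-\beta^3)+\beta\ip{u_q-u_t}{u_q}\ge\tfrac16(\beta-\gamma)^2(\beta+2\gamma)-\tfrac12\epsilon_0 .
\]
Thus $(\beta-\gamma)^2\le51\epsilon_0/0.57<10^{-3}$, and $\gamma>1/2$.

Now apply Lemma~\ref{lem:phi} with $(s,s')=(0,t)$ and any $y$. Its right side is at most
\[
\tfrac13a^3-\tfrac1{24}+(1+3\epsilon_0)\|y\|+4\epsilon_0\le2a^2+2\|y\|-\tfrac1{25}.
\]
This proves~\eqref{eq:main}. We return to the original scale. Taking $y=\theta^*$ in~\eqref{eq:main} bounds $M_t$.

Finally let $t=T$. By Jensen's inequality, the left side of~\eqref{eq:main} is at least $\eta A_T(f(\hat\theta)-f(y))$. If $\alpha_T\ge b$, the right side is nonpositive, because $a^2$ and $\|y\|$ are at most $b^2/100$. Otherwise $M/2\le\alpha_T\le B_T\le M/4+k\eta^2A_T$, so
\begin{equation}\label{eq:stall}
M\le4k\eta^2A_T .
\end{equation}
In both cases~\eqref{eq:risk} follows.
\end{proof}

\begin{lemma}[Noise at one scale]\label{lem:noise}
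Let $c=\epsilon_0/1024$. For every integer $j\ge1$ and every $z>0$,
\[
\PP\bigl(\exists\,t\le T:\ J_t=j\text{ and }\nu_t>\epsilon_0/2+z\chi_t\bigr)\le2e^{-cz}.
\]
\end{lemma}
\begin{proof}
Let $H=2^ja$, and let $I_s$ be the indicator of $\{s<T,\ M_s<H\}$, which is $\F_s$-measurable. Define a martingale in $\mathbb R^{d+1}$ by
\[
X_t=\sum_{s<t}Y_s,\qquad Y_s=I_s\,\eta\alpha_s\bigl(\xi_s/H,\ \ip{\xi_s}{\theta_s}/H^3\bigr).
\]
When $I_s=1$ we have $\|\xi_s\|\le2$ and $\|\theta_s\|^2\le2H^4$. So $\|Y_s\|\le\sigma_s:=4I_s\eta\alpha_s/H$.

We use the hyperbolic cosine supermartingale \citep[cf.][]{pinelis1994}. For $\lambda>0$, the function $x\mapsto\cosh(\lambda\sqrt x)$ is convex and increasing on $[0,\infty)$. The variable $\|X_s\|^2+2\ip{X_s}{Y_s}+\sigma_s^2$ is at least $\|X_{s+1}\|^2$. It lies between the two values $(\|X_s\|\pm\sigma_s)^2$, and its conditional mean is their midpoint. Therefore
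\[
\E[\cosh(\lambda\|X_{s+1}\|)\mid\F_s]\le\cosh(\lambda\|X_s\|)\cosh(\lambda\sigma_s)\le\cosh(\lambda\|X_s\|)\,e^{\lambda^2\sigma_s^2/2}.
\]
By Ville's inequality, with probability at least $1-2e^{-\lambda x}$ we have $\|X_s\|\le x+\frac\lambda2\sum_{i<s}\sigma_i^2$ for all $s$.

If $t\le T$ and $J_t=j$, then $I_s=1$ for $s<t$ and $M_t<H\le2M_t$. So $\sum_{i<t}\sigma_i^2\le16\chi_t$, and on this event
\[
\nu_t\le8\max_{s\le t}\|X_s\|\le8x+64\lambda\chi_t .
\]
Take $x=\epsilon_0/16$ and $\lambda=z/64$.
\end{proof}

\begin{lemma}[One run in expectation]\label{lem:expect}
If $D\le b^2/100$, then $\E M^4\le225(a^2+D)^2$ and
\[
\E f(\hat\theta)-f^*\le C\eta\Bigl(k+\sqrt{\E\ln^2J_T}\Bigr)(a^2+D).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:phi} with $y=\theta^*$, $t=T$, $s=0$, and $s'$ a time at which the weight equals $M$. The left side is nonnegative, so
\begin{equation}\label{eq:moment}
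\tfrac14M^3\le\tfrac13a^3+2DM+2\bar n_T+2D\bar N_T .
\end{equation}
The stopping time $T$ is bounded, $\E[\|\xi_s\|^2\mid\F_s]\le1$ and $\|\theta_s\|^2\le2M^4$. Doob's inequality gives
\[
\E\bar N_T^2\le4\E\sum_{s<T}\eta^2\alpha_s^2\le4\epsilon_0\E M^2,\qquad
\E\bar n_T^2\le4\E\sum_{s<T}\eta^2\alpha_s^2\|\theta_s\|^2\le8\epsilon_0\E M^6 .
\]
Let $x=(\E M^6)^{1/6}\in[a,2b]$. Taking $L^2$ norms in~\eqref{eq:moment} gives $\frac14x^3\le\frac13a^2x+3Dx+0.02x^3$. Hence $x^2\le15(a^2+D)$, which implies the first claim.

Let $Z=\max\{0,\nu_T-\epsilon_0/2\}/\chi_T$. If $\nu_T\le\epsilon_0$, then~\eqref{eq:risk} bounds the excess risk by $8k\eta(a^2+D)$. If $\nu_T>\epsilon_0$, then $\nu_T\le2Z\chi_T$, and Lemma~\ref{lem:phi} with $(s,s')=(0,T)$ gives
\[
\frac{\chi_TM}\eta\bigl(f(\hat\theta)-f^*\bigr)\le(2+2\nu_T)M(M^2+D)\le\frac{8Z\chi_T}{\epsilon_0}M(M^2+D).
\]
So on every path,
\[
f(\hat\theta)-f^*\le8k\eta(a^2+D)+(8/\epsilon_0)\,\eta Z(M^2+D).
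\]
For $z'>0$, apply Lemma~\ref{lem:noise} with $z=z'+(2/c)\ln j$ and sum over $j$. This gives $\PP(Z>z'+(2/c)\ln J_T)\le4e^{-cz'}$. Hence $\sqrt{\E Z^2}\le C(1+\sqrt{\E\ln^2J_T})$. The Cauchy--Schwarz inequality and the first claim finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single} and Corollaries~\ref{cor:plain} and~\ref{cor:strong}}\label{app:single}
Let $\mathcal E$ be the event that $\nu_t\le\epsilon_0$ for all $t\le T$. Under~\eqref{eq:standing} we have $J_T\le2\Lambda$ and $\chi_t\le2/k$. Lemma~\ref{lem:noise} with $z=\epsilon_0k/4$ and a union bound give $\PP(\mathcal E^c)\le4\Lambda e^{-c\epsilon_0k/4}$. Since $\Lambda>4$, a sufficiently large $C_0$ ensures $k\ge k_0$ and $\PP(\mathcal E^c)\le\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We have $k\eta=\sqrt{3k\Lambda/m}\le1$, so~\eqref{eq:standing} holds, and $8k\eta\le\varepsilon_m$. Lemma~\ref{lem:basic}(b) gives $T\le3\Lambda/(k\eta^2)=m$. On $\mathcal E$, Lemma~\ref{lem:half} gives~\eqref{eq:oracle}, since $b^2/100=\rho a^2$. It also gives the upper bound in~\eqref{eq:alpha}. The lower bound follows from $\|\hat\theta\|\le\max_{s<T}\|\theta_s\|\le2M^2\le8\alpha_T^2$. The bound in expectation follows from Lemma~\ref{lem:expect}, because $\ln J_T\le\ln(2\Lambda)\le k$.
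\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Consider Algorithm~\ref{alg:single} with the stated step size, which satisfies~\eqref{eq:standing}, and work on $\mathcal E$. For $t\le\min\{T,m\}$, Lemma~\ref{lem:half} gives
\[
B_t\le M_t/4+M_t/5<\alpha_t,\qquad \alpha_t^2\le50(1+\rho)a^2<b^2 .
\]
So $T>m$, and the stopping rule does not affect the first $m$ steps.

Fix a value $j$ taken by $J_0,\dots,J_{m-1}$, and let $t$ be the last index below $m$ with $J_t=j$. Then $M_{t+1}\le2^{j+1}a$, while $\alpha_s\ge2^{j-2}a$ whenever $J_s=j$. Apply~\eqref{eq:main} at time $t+1$ with $y=\theta^*$ and drop nonnegative terms:
\[
\sum_{s<m:\,J_s=j}\bigl(f(\theta_s)-f^*\bigr)\le16(a^2+D)/\eta .
\]
Since $M_m^2\le50(a^2+D)$, there are at most $C\ln(2+D/a^2)$ values of $j$. Sum over them and divide by $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Work on $\mathcal E$. (a) By~\eqref{eq:oracle} and strong convexity, $\|\hat\theta-\theta^*\|^2\le4\varepsilon_mD/\mu\le D^2/4$. So $\|\hat\theta\|\ge D/2$, and~\eqref{eq:alpha} gives $D/16\le\alpha_T^2\le100D$.

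(b) Since $M^2\le50(1+\rho)a^2<b^2$, inequality~\eqref{eq:stall} holds. As $\nabla f$ is affine,
\[
\|\nabla f(\hat\theta)\|=\frac{\|u_T+N_T\|}{\eta A_T}\le\frac{2M}{\eta A_T}\le8k\eta\le\varepsilon_m .
\]
Now use $f(\hat\theta)-f^*\le\|\nabla f(\hat\theta)\|^2/(2\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}\label{app:restart}
We have $k_0\eta\le1$. By induction, $M^{(r)}<2b$ and $a_{r+1}\le b/10$, so every phase satisfies~\eqref{eq:standing}. Let $\ell_r=\ln(4M^{(r)}/a_r)\ge1$. Since $M^{(r)}\le20a_{r+1}$, these quantities telescope:
\begin{equation}\label{eq:telescope}
\sum_{r=1}^R\ell_r\le R\ln80+\ln(a_{R+1}/a)\le6R .
\end{equation}
By Lemma~\ref{lem:basic}(b), the total number of samples is at most $18R/(k_0\eta^2)=m$.

Let $\E_r$ denote expectation given the history at the start of phase $r$, including $w^{(r)}$. We apply Lemma~\ref{lem:expect} under $\E_r$, with the origin at $w^{(r)}$. Its first claim gives
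\[
\E_ra_{r+1}^4\le a^4+225\cdot20^{-4}(a_r^2+D_r)^2\le a^4+\tfrac12(a_r^4+D_r^2).
\]
Taking expectations, summing and rearranging,
\begin{equation}\label{eq:ar}
\sum_{r=1}^R\E a_r^4\le2Ra^4+\sum_{r=1}^R\E D_r^2 .
\end{equation}
In phase $r$ we have $\ln^2J_T\le J_T\le2\ell_r$. Since $k_0$ is a constant, the second claim of the lemma gives
\[
\E_rf(\hat\theta^{(r)})-f^*\le C\eta\,(a_r^2+D_r)\sqrt{\E_r\ell_r}.
\]
By convexity and the Cauchy--Schwarz inequality,
\[
\E f(\bar\theta)-f^*\le C\eta\Bigl(\frac1R\sum_r\E(a_r^2+D_r)^2\Bigr)^{1/2}\Bigl(\frac1R\sum_r\E\ell_r\Bigr)^{1/2}.
\]
Insert~\eqref{eq:telescope}, \eqref{eq:ar} and $\eta\le C\sqrt{\ln(\rho)/m}$. \qed

\section{Proofs for a Moving Global Model}
\subsection{Proof of Theorem~\ref{thm:moving} and Corollary~\ref{cor:dichotomy}}\label{app:moving}
\begin{proof}[Proof of Theorem~\ref{thm:moving}]
Let $\phi(x)=x^3/3-x^2/2$ on $[0,1]$, extended continuously by constants to $\mathbb R$. On $[0,1]$ we have $\phi'(x)=-x(1-x)$, which vanishes at both endpoints. So $\phi$ is nonincreasing and $\phi'$ is Lipschitz. Its second derivative is $2x-1$ on $(0,1)$ and zero outside $[0,1]$.

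Let $h_t=-\eta_t\ip{v_t-w_t}{g_t}$, so $|h_t|\le\eta_tGW\le1/2$. Between $\alpha_t$ and $\alpha_t+h_t$ we have $\phi''\le2\alpha_t$ almost everywhere. Clipping to $[\underline\alpha,1]$ does not increase $\phi$. Hence
\[
\phi(\alpha_{t+1})\le\phi(\alpha_t)+\eta_t\alpha_t(1-\alpha_t)\ip{v_t-w_t}{g_t}+\eta_t^2\alpha_tG^2W^2 .
\]
Projection onto $\W$ does not increase the distance to $\theta^*$, so
\[
\tfrac12\|v_{t+1}-\theta^*\|^2\le\tfrac12\|v_t-\theta^*\|^2-\eta_t\alpha_t\ip{v_t-\theta^*}{g_t}+\tfrac12\eta_t^2\alpha_tG^2 .
\]
Let $\Psi_t=\frac12\|v_t-\theta^*\|^2+\phi(\alpha_t)$. Add the two inequalities and use $v_t-(1-\alpha_t)(v_t-w_t)=\theta_t$:
\[
\Psi_{t+1}\le\Psi_t-\eta_t\alpha_t\ip{g_t}{\theta_t-\theta^*}+\eta_t^2\alpha_tG^2\bigl(\tfrac12+W^2\bigr).
\]
Also $\Psi_0-\Psi_t\le W^2/2+1/6$.

As before, let $\xi_t=g_t-\E[g_t\mid\F_t]$. Given $\F_t$, the variable $Y_t=-\eta_t\alpha_t\ip{\xi_t}{\theta_t-\theta^*}$ is centered and lies in an interval of length $2\eta_t\alpha_tGW$. Apply Hoeffding's lemma with parameter $1/W^2$, and then Ville's inequality. With probability at least $1-\delta$, for all $t$,
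\[
\sum_{s<t}Y_s\le W^2\ln(1/\delta)+\tfrac12G^2\sum_{s<t}\eta_s^2\alpha_s .
\]
By convexity, $\eta_s\alpha_s(f(\theta_s)-f^*)\le\eta_s\alpha_s\ip{g_s}{\theta_s-\theta^*}+Y_s$. Sum over $s<t$, divide by $S_t$, and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
(a) Almost surely, the bound of Theorem~\ref{thm:moving} holds for some $\delta>0$. If $S_t\to\infty$, this bound tends to zero because $\eta_t\to0$.

Suppose instead that $\sum_s\eta_s\alpha_s<\infty$, and fix $t$ with $\alpha_t=x>0$. Since $\sum_s\eta_s=\infty$, there is a first $t'>t$ with $\alpha_{t'}<x/2$. As $|\alpha_{s+1}-\alpha_s|\le\eta_sGW$, we have $\sum_{t\le s<t'}\eta_s\ge x/(2GW)$. The weight is at least $x/2$ on these steps, so $\alpha_t^2\le4GW\sum_{s\ge t}\eta_s\alpha_s$. The right side tends to zero.

(b) With a constant step $\eta$, we have $S_m\ge\eta\underline\alpha m$ and $\sum_{s<m}\eta^2\alpha_s=\eta S_m$. Substitute these into Theorem~\ref{thm:moving}.
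\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}
Fix a client with $c_i>20$ and let $s_t=\sum_{j<t}\eta_j$. The global model is $w_t=20\bigl(1-\prod_{j<t}(1-\eta_j)\bigr)$. It increases to $20$ and satisfies $20(1-e^{-s_t})\le w_t\le20s_t$. Before projection and clipping, the client's updates are
\[
v_{t+1}=v_t+\eta_t\alpha_t(c_i-\theta_t),\qquad \alpha_{t+1}=\alpha_t-\eta_t(w_t-v_t)(c_i-\theta_t).
\]
Let $t^*$ be the first time with $s_t>1/2$. For $t\le t^*$ we have $s_t\le5/8$, so $w_t\ge20s_t(1-s_t/2)\ge13.75s_t$.

We claim that $\alpha_t\le1/2$ and $0\le v_t\le10.5s_t$ for $t\le t^*$. This holds at $t=0$. If it holds at $t$, then $0\le v_t\le\theta_t\le w_t<c_i\le21$. So the weight does not increase, and $v$ increases by at most $10.5\eta_t$. This proves the claim.

Whenever $1/8\le s_t\le1/2$, it follows that
\[
(w_t-v_t)(c_i-\theta_t)\ge3s_t\cdot20(1-s_t)\ge6 .
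\]
The step sizes at these times sum to at least $1/4$. The decrements of the weight before clipping therefore total at least $3/2$, and $\alpha_{t^*}=0$.

From then on, $v_t$ does not move and $v_t\le w_t<c_i$, so the weight is clipped to zero at every step. Thus $\theta_t=w_t\to20$. \qed

\end{document}
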